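# Model-Free Aggregative Optimization with Lipschitz Local Functions: Dimensions Multiply at High Accuracy and Finite Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregative cooperative optimization, $N$ agents with decisions in $\mathbb R^m$ minimize the average of local losses coupled through an aggregate in $\mathbb R^d$. The gradient-free method `ARGFree` was proposed for problems whose global objective is smooth and strongly convex, while the local functions are only Lipschitz. Its analysis carries the dimension factor $n=Nm$. With smooth local functions, the chain rule would reduce this factor to $m+d$. We show that such a reduction is impossible in the Lipschitz setting at high accuracy and finite resolution. For $\varepsilon\le (n+d)^{-C\log_2(2m)}$, every randomized algorithm that reaches accuracy $\varepsilon$, and whose distinct local query points are at least $\varepsilon^b$ apart, needs $\Omega(m\min\{N,d\}/b)$ evaluations per agent. This holds with exact oracles, unrestricted communication and condition number 3. For fixed $b\ge2$, a deterministic algorithm with unrestricted computation matches the bound within a factor $O(\log^2(1/\varepsilon))$. We also show that the restriction on resolution cannot be removed.

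## I. Introduction

Many coordination problems in multi-agent systems couple the agents through a single global quantity, such as a barycenter, a total demand or a congestion level. Aggregative cooperative optimization [2] models them as

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N\tilde f_i(x_i,\sigma_{\rm f}(x)),\qquad \sigma_{\rm f}(x):=\frac1N\sum_{i=1}^N\phi_i(x_i),\tag{1}$$

where $x_i\in\mathbb R^m$, $\phi_i:\mathbb R^m\to\mathbb R^d$ and $n=Nm$.

Mehrnoosh, Speciale, Brumali, Notarstefano and Bianchin [1] study (1) when the agents can only evaluate $\tilde f_i$ and $\phi_i$. They impose smoothness and strong convexity on $f$ alone, so the local functions may be nonconvex and nondifferentiable. Their method, `ARGFree`, accordingly takes finite differences of the whole function $f$. Its stepsize is $O(1/(nL))$, where $L$ is the smoothness constant. Even the idealized centralized estimate [1, Lem. 6] corresponds to order $n\kappa\log(1/\varepsilon)$ evaluations per agent, where $\kappa$ is the condition number.

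Each local loss, however, has only $m+d$ arguments. If the local functions were smooth, $O(m+d)$ evaluations per agent would give $\nabla f$ by the chain rule. We ask how much of this saving survives under the assumptions of [1]. At high accuracy and polynomial resolution, the right dimension factor turns out to be $m\min\{N,d\}$, up to logarithms.

*a) Related work.* Three lines of work are relevant.

*Gradient-free optimization.* The estimator in [1] comes from Nesterov and Spokoiny [3]. Tang, Ren and Li [4] treat cooperative problems with general couplings. Recent lower bounds for a single exact-value oracle [5], [6] address the joint dependence on dimension, conditioning and accuracy. Placing such a hard function in one local decision, or in the aggregate, gives a dimension factor of at most $\max\{m,d\}$. We know of no earlier evaluation lower bound for (1) with a dimension factor of higher order than $m+d$.

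*Query hardness in topology.* Our construction hides a singularity at the end of a long path, as in Hirsch, Papadimitriou and Vavasis [7]. Gao, Roghani, Rubinstein and Saberi [8] nest planar hard instances to make trichromatic points hard to find in high dimension. Lemma 3 below is a continuous variant of their idea, organized along a binary tree as in Srinivasan's pairwise rounding [9]. We use it to build a nonlinear sketch that withstands adaptive queries. For limitations of linear sketches under such queries, see [10].

*Tools for the upper bounds.* Lemma 5 is a quantitative form of Odlyzko's bound on the number of cube vertices in a subspace [11]. We also use inexact acceleration [12] and quantitative differentiation [13], [14].

*b) Contributions.* First, we prove that $\Omega(m\min\{N,d\}/b)$ evaluations per agent are necessary at resolution $\varepsilon^b$, for quasi-polynomially small $\varepsilon$ (Theorem 4). In this regime, the factor $n$ in [1] is unavoidable once $d\ge16(b+1)N$, however large $m$ is. Second, we attain this dimension factor up to logarithms, at polynomial resolution and with unrestricted computation (Theorem 6). Third, we show that a randomized algorithm with unlimited resolution recovers the factor $m+d$ (Proposition 8). No proof relies on the convergence statements of [1].

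*c) Organization.* Section II sets up the problem. Section III presents the lower bound, and Section IV presents the upper bounds. Section V contains the analysis and Section VI concludes. Two lemmas are proved in the appendices.

*d) Notation.* We write $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$. The $a$-th unit vector is $e_a$, and $e_{i,a}\in\mathbb R^n$ is the unit vector of coordinate $a$ of agent $i$. The set $\mathcal S_m$ consists of the points of $\mathbb R^m$ with at most one noninteger coordinate. It is the union of the edges of the integer grid.

## II. Problem setting

### A. Problem formulation

The agents communicate over a strongly connected digraph, subject to the following requirements. The first two are those of [1].

- **(R1)** Agent $i$ does not transmit its decision or a description of its functions.
- **(R2)** In one *evaluation*, agent $i$ selects $(y,\sigma)\in\mathbb R^m\times\mathbb R^d$ and receives the exact values $\tilde f_i(y,\sigma)$ and $\phi_i(y)$. It has no other access to these functions.
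- **(R3)** The algorithm has *resolution* $\nu>0$: any two points $y,y'$ queried by the same agent are equal or satisfy $\|y-y'\|\ge\nu$.

For example, (R3) holds when decisions are passed to the oracle in fixed-point format with $\log_2(1/\nu)$ fractional bits. It restricts neither $\sigma$, nor the answers, nor the internal arithmetic.

We count evaluations only. The lower bound ignores (R1) and the graph, so it applies even to a coordinator that sees every answer.

**Assumption 1 (*Regularity*).** For known constants $\mu,L,\Lambda>0$ with $\kappa:=L/\mu\ge2$:

- **(A1a)** $f$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le1$.
- **(A1b)** Each $\phi_i$ is $\Lambda$-Lipschitz.
- **(A1c)** For every $i$ and all arguments,
$$|\tilde f_i(y,\sigma)-\tilde f_i(y',\sigma')|\le\Lambda(1+\|y\|+\|y'\|)\|y-y'\|+\Lambda\|\sigma-\sigma'\|.$$

This is [1, Assumption 2] with a normalized initial distance and one necessary change. There, $f$ and $\tilde f_i$ are globally Lipschitz, which is incompatible with strong convexity on $\mathbb R^n$. Condition (A1c) allows the required quadratic growth.

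**Problem 1 (*Evaluation complexity*).** Under Assumption 1 and (R1)–(R3), determine how the number of evaluations per agent needed to find $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ depends on $N$, $m$ and $d$.

### B. Preliminaries

*a) Elementary facts.*

**(F1)** A real Lipschitz function on a subset of $\mathbb R^k$ extends to $\mathbb R^k$ with the same constant (McShane's theorem). We extend vector-valued maps entrywise.

**(F2)** A finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. To see this, choose a basis of maximal volume and apply Cramer's rule.

**(F3)** Suppose that finitely many linear functionals of a standard Gaussian vector are observed, each chosen as a function of the earlier observations. Given the observations, the vector is Gaussian, and its covariance is the orthogonal projector onto their common kernel. This follows by conditioning on one observation at a time.

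**(F4)** A $k$-dimensional Gaussian vector with covariance at least $\frac12I$ lies in any given ball of radius $a$ with probability at most $a^k/\Gamma(k/2+1)\le(2ea^2/k)^{k/2}$. This follows by multiplying the maximal density by the volume.

*b) Two known results.*

**Lemma 1 (*Inexact acceleration* [12, Prop. 4]).** Assume (A1a). Let $x^0=y^0=0$ and

$$x^{k+1}=y^k-\frac{g^k}{L},\qquad y^{k+1}=x^{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x^{k+1}-x^k),\tag{2}$$

where $\|g^k-\nabla f(y^k)\|\le E$. With $\vartheta=(1-\kappa^{-1/2})^{1/2}$,

$$\sqrt{f(x^k)-f(x^*)}\le\vartheta^k\sqrt{2(f(0)-f(x^*))}+E\sqrt{2/\mu}\sum_{j=0}^{k-1}\vartheta^j.$$

By (A1a), this gives

$$\|x^k-x^*\|\le\sqrt{2\kappa}\,e^{-k/(2\sqrt\kappa)}+4\sqrt\kappa\,E/\mu.\tag{3}$$

For $\varepsilon\in(0,1)$, the first term is at most $\varepsilon/2$ after $k_\varepsilon:=\lceil2\sqrt\kappa\ln(\sqrt{8\kappa}/\varepsilon)\rceil$ steps.

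**Lemma 2 (*Dorronsoro's theorem* [13], [14, Thm. 1.1]).** Let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz. For a cube $J$, let $\beta(J)$ be the least mean absolute deviation of $F$ from an affine function on $J$, divided by $\operatorname{diam}J$. For every cube $J_0$,

$$\sum_J\beta(J)^2|J|\le c_n|J_0|,$$

where $J$ ranges over the dyadic subcubes of $J_0$ and $c_n$ depends only on $n$.

## III. The lower bound: design and guarantees

### A. Design of the hard instances

Each of $K$ agents has $m$ unknown parameters. Its loss contains a random *mask* that hides them. The mask is a function of a short sketch of the agent's decision, and the sketch occupies one block of the aggregate.

Every agent's loss also contains a share of all the masks, written as a function of the aggregate and with the opposite sign. The masks therefore cancel in $f$. One evaluation reveals only one scalar about the querying agent's shares, so removing the masks takes about $Km$ evaluations from each agent.

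The difficulty is that two decisions with the same sketch have the same mask. Their difference would expose the parameters without help from the other agents. Such pairs exist for every continuous map into a lower dimension, so we must make them hard to find. The following lemma is the tool for this.

**Lemma 3 (*Lipschitz rounding with hidden singularities*).** For integers $m,q\ge1$, there is a random map $R$, with finitely many realizations, from a set $\operatorname{dom}R\supseteq\mathbb Z^m$ in $\mathbb R^m$ into $\mathcal S_m$, such that:

1. $\lfloor y_a\rfloor\le R(y)_a\le\lceil y_a\rceil$ for all $y\in\operatorname{dom}R$ and $a\in[m]$.
2. $R$ is $(c\,m^2q^2)^{\lceil\log_2m\rceil}$-Lipschitz in $\|\cdot\|_1$, where $c$ is an absolute constant.
3. Any procedure that adaptively evaluates $R$ at up to $q$ points asks for a point outside $\operatorname{dom}R$ with probability at most $1/20$.

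The proof is in Appendix A. A point of $\mathcal S_m$ is a convex combination of two grid vertices. After hashing the vertices, such a combination can be encoded in a constant number of real coordinates. Doing this at $O(b)$ scales gives a sketch of dimension $O(b)$, so the aggregate has room for order $d/b$ sketches.

### B. The evaluation lower bound

**Theorem 4 (*The dimensions multiply*).** There is an absolute constant $C$ with the following property. Let $N,m,d,b$ be positive integers, and let

$$0<\varepsilon\le(n+d)^{-C\log_2(2m)},\qquad K:=\min\Big\{N,\Big\lfloor\frac d{16(b+1)}\Big\rfloor\Big\}.\tag{4}$$

Consider the problems satisfying Assumption 1 with $\mu=\frac1{2N}$, $L=\frac3{2N}$ and $\Lambda=1$. Suppose that, on each of them, a randomized algorithm has resolution $\varepsilon^b$, makes at most $NQ$ evaluations in total, and returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ with probability at least $1/2$. Then

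$$Q>\frac m2\max\{1,K\}\ge\frac{m\min\{N,d\}}{128\,b}.\tag{5}$$

In particular, $Q>n/2$ whenever $d\ge16(b+1)N$.

The proof occupies Sections V-A to V-E. The hard objective $f$ is separable, and it is an isotropic quadratic on $[-1,1]^n$. The extra cost comes entirely from the way it is divided among the agents.

**Example 1 (*A nearly quadratic separation*).** Take $m=d=48N$, $b=2$, and the largest $\varepsilon$ allowed by (4). Theorem 4 requires more than $m^2/96$ evaluations per agent. If the local functions also had Lipschitz gradients with polynomially bounded constants, local finite differences, the chain rule and (3) would solve the problem with $O(m\log^2m)$ evaluations per agent.

## IV. Matching the bound through aggregate-neutral exploration

### A. The algorithm

Suppose that each agent either moves one coordinate by $\delta$ or stays still. There are $2^N$ such patterns. After quantization, the number of possible aggregates has logarithm of order $d$, up to a logarithmic factor. When $N$ is large, many patterns therefore produce nearly the same aggregate.

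On these patterns, $f$ is nearly separable, so local differences at a frozen aggregate give the correct directional derivatives. The next lemma shows that few directions remain to be measured.

**Lemma 5 (*Few pivots suffice*).** For every nonempty $\mathcal C\subseteq\{0,1\}^N$, there are a set $\mathcal I\subseteq[N]$ with $|\mathcal I|\le1+\log_2(2^N/|\mathcal C|)$ and vectors $v^j\in[-1,1]^N$, $j\in\mathcal I$, with the following property. If $\psi\in\mathbb R^N$ satisfies $|\langle\psi,u-u'\rangle|\le t$ for all $u,u'\in\mathcal C$, then

$$\Big\|\psi-\sum_{j\in\mathcal I}\psi_jv^j\Big\|\le3N^2t.$$

The proof is in Appendix B.

**Algorithm 1: gradient estimate $\hat g(x)$ at $x\in\delta\mathbb Z^n$.**

Set $\eta=LN\delta^2/(2\Lambda\sqrt d)$. Compute $\sigma_{\rm f}(x)$ and $f(x)$. Then, for each $a\in[m]$:

1. Agent $i$ computes $\Delta_i=\phi_i(x_i+\delta e_a)-\phi_i(x_i)$ and broadcasts a nearest point $\hat\Delta_i\in\eta\mathbb Z^d$.
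2. Using a common rule, the agents select a largest level set $\mathcal C\subseteq\{0,1\}^N$ of $u\mapsto\sum_iu_i\hat\Delta_i$, a pattern $u^0\in\mathcal C$, and $\mathcal I,(v^j)$ as in Lemma 5.
3. The network computes $\bar\sigma=\sigma_{\rm f}(x)+\frac1N\sum_iu^0_i\Delta_i$. Agent $i$ computes
$$D_i=\frac{\tilde f_i(x_i+\delta e_a,\bar\sigma)-\tilde f_i(x_i,\bar\sigma)}{N\delta}.$$
4. For each $j\in\mathcal I$, the network computes $\hat D_j=(f(x+\delta e_{j,a})-f(x))/\delta$, and agent $j$ broadcasts $D_j$.
5. Agent $i$ sets $\hat g_{i,a}=D_i+\sum_{j\in\mathcal I}(\hat D_j-D_j)v^j_i$.

Broadcasts and sums can be carried out by flooding. As in [1], the messages are formed from function values, and we claim no formal privacy guarantee beyond (R1). Step 2 may take time exponential in $N$. The purpose of the algorithm is to establish the evaluation complexity.

### B. Guarantees

**Theorem 6 (*Upper bound at polynomial resolution*).** Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and set

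$$\delta=\frac{\varepsilon}{40\kappa^{3/2}\sqrt m\,N^3},\qquad k_{\max}=\min\Big\{N,\;1+d\log_2\Big(N+1+\frac{2\Lambda^2\sqrt d}{L\delta}\Big)\Big\}.$$

Run (2) for $k_\varepsilon$ steps, computing $g^k$ by Algorithm 1 at a point of $\delta\mathbb Z^n$ nearest to $y^k$. This deterministic method has resolution $\delta$ and returns a point within $\varepsilon$ of $x^*$. Each agent makes at most $m(k_{\max}+5)k_\varepsilon$ evaluations.

The proof is in Section V-F. In the setting of Theorem 4, with $C$ large enough, we have $\delta\ge\varepsilon^2$, $k_\varepsilon=O(\log(1/\varepsilon))$ and $k_{\max}=O(\min\{N,d\log(1/\varepsilon)\})$. The two theorems therefore give the following answer to Problem 1.

**Corollary 7 (*Optimal dimension factor*).** In the setting of Theorem 4, with $b\ge2$, the least possible number $Q^\star$ of evaluations per agent satisfies

$$\frac{m\min\{N,d\}}{128\,b}\le Q^\star\le O\big(m\min\{N,d\}\log^2(1/\varepsilon)\big).$$

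The last result explains the role of (R3). It is proved in Section V-G.

**Proposition 8 (*Unlimited resolution*).** Let Assumption 1 hold and let $\varepsilon\in(0,1)$. If (R3) is dropped, a randomized algorithm reaches accuracy $\varepsilon$ with probability at least $1/2$ using at most $(2m+d+2)k_\varepsilon$ evaluations per agent.

Thus Theorem 4 would be false without a restriction on resolution. Inequality (5) expresses a tradeoff between the number of evaluations and the number of digits in the queries.

## V. Analysis

In Sections V-A to V-D, assume $K\ge1$ and set

$$p=2b+1,\quad d_0=8(p+1),\quad T=NKm,\quad B=160(p+1)^2T^2,\quad r_\ell=\varepsilon^{\ell/2}.$$

Then $Kd_0\le d$, and $p$, $T$ and $B$ are polynomially bounded in $n+d$.

The letter $P$ denotes a deterministic quantity bounded by $(n+d)^{c\log_2(2m)}$ for an absolute constant $c$. It may change between occurrences. We choose $C$ so that $P\sqrt\varepsilon\le1/2$ for each of the finitely many occurrences below, and so that $2\sqrt{m\varepsilon}<1$.

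### A. The sketch and the masks

Take $R$ from Lemma 3 with $q=(p+1)T$. Its Lipschitz constant is at most $P$. Let

$$\mathcal D=\{y\in\mathbb R^m:\ y/r_\ell\in\operatorname{dom}R\ \text{ for }\ell=0,\dots,p\}.$$

For $y\in\mathcal D$, $z\in\mathbb Z^m$ and $0\le\ell\le p$, define

$$\lambda_z^\ell(y)=\big(1-\|R(y/r_\ell)-z\|_1\big)_+.$$

These are the barycentric weights of $R(y/r_\ell)$ on its grid edge. They sum to one, and at most two are positive. By part 1 of Lemma 3,

$$\lambda_z^\ell(y)>0\quad\Longrightarrow\quad\|y-r_\ell z\|_\infty\le r_\ell.\tag{6}$$

Let $\lambda^{-1}(y)$ be the unit mass at $z=0$. Call a pair $(z,z')\in\mathbb Z^m\times\mathbb Z^m$ a *key*. It is *active* for $y$ at level $\ell\in\{0,\dots,p\}$ if $\lambda_z^\ell(y)\lambda_{z'}^{\ell-1}(y)>0$. At most four keys are active for $y$ at each level.

Independently of $R$, assign to each key an independent uniform label $h(z,z')\in[B]$. Define $w^\ell(y)\in\mathbb R^B$ by

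$$w^\ell(y)=\sum_{z,z'}\lambda_z^\ell(y)\lambda_{z'}^{\ell-1}(y)\,e_{h(z,z')}.$$

This vector has at most four nonzero entries. For $y,y'\in\mathcal D$,

$$\|w^\ell(y)-w^\ell(y')\|_1\le\sum_{k\in\{\ell-1,\ell\}}\|\lambda^k(y)-\lambda^k(y')\|_1\le\frac P{r_\ell}\|y-y'\|.\tag{7}$$

Let $V\in\mathbb R^{8\times B}$ have entries $V_{kj}=(j/B)^{k-1}$. If $w$ has at most eight nonzero entries, then

$$\|w\|_\infty\le(2B)^7\|Vw\|_\infty.$$

Indeed, a nonzero entry $w_j$ is the inner product of $Vw$ with the coefficient vector of a Lagrange polynomial on the nodes $j'/B$ in the support. That polynomial has at most seven linear factors, each with coefficient $\ell_1$-norm at most $2B$.

Apply this bound to differences, and then use (F1). We obtain a deterministic $P$-Lipschitz map $\operatorname{dec}:\mathbb R^8\to\mathbb R^B$ such that $\operatorname{dec}(Vw)=w$ whenever $w$ has at most four nonzero entries.

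Define the *sketch* on $\mathcal D$ by

$$\Psi(y)=\big(r_\ell Vw^\ell(y)\big)_{\ell=0}^p\in\mathbb R^{d_0}.$$

By (7) and (F1), it extends to $\mathbb R^m$ with Lipschitz constant at most a deterministic number $P_0\in[1,P]$.

For $\xi=(\xi_\ell)_{\ell=0}^p\in(\mathbb R^B)^{p+1}$, define the *mask*

$$G_\xi(s)=\sum_{\ell=0}^pr_\ell\langle\xi_\ell,\operatorname{dec}(s_\ell/r_\ell)\rangle,\qquad s=(s_\ell)\in(\mathbb R^8)^{p+1}.$$

It is linear in $\xi$ and $P\|\xi\|$-Lipschitz in $s$. Moreover,

$$G_\xi(\Psi(y))=\sum_{\ell=0}^pr_\ell\langle\xi_\ell,w^\ell(y)\rangle\qquad(y\in\mathcal D).\tag{8}$$

### B. The random problem and its admissibility

Let $\tau(t)=\int_0^t\min\{1,(2-|s|)_+\}\,ds$, applied entrywise to vectors. Both $\tau$ and $\tau'$ are 1-Lipschitz, $|\tau|\le3/2$, and $\tau(t)=t$ on $[-1,1]$.

The problem has parameters $\theta_i\in\mathbb R^m$ and $\xi^{ji}\in(\mathbb R^B)^{p+1}$, for $i\in[K]$ and $j\in[N]$. The vector $\xi^{ji}$ is agent $j$'s share of the mask of agent $i$. Let $Z=(Z_\theta,Z_\xi)$ be standard Gaussian and independent of $(R,h)$. Set

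$$\theta=\omega Z_\theta,\qquad\xi=\omega AZ_\xi,\qquad\omega=\frac{40\varepsilon}{\sqrt{Km}},\qquad A=4\sqrt{\frac{m(p+1)T}\varepsilon}.$$

Split the first $Kd_0$ coordinates of $\sigma$ into blocks $\sigma^{(1)},\dots,\sigma^{(K)}\in\mathbb R^{d_0}$. For $i\le K$, let $\phi_i(y)$ equal $\Psi(y)/P_0$ in block $i$ and zero elsewhere, and put

$$F_i(y)=\langle\theta_i,\tau(y)\rangle+\sum_{j=1}^NG_{\xi^{ji}}(\Psi(y)).$$

For $i>K$, let $\phi_i=0$ and $F_i=0$. For every $j\in[N]$, define

$$H_j(\sigma)=\sum_{i=1}^KG_{\xi^{ji}}\big(NP_0\,\sigma^{(i)}\big),\qquad\tilde f_j(y,\sigma)=\tfrac12\|y\|^2-F_j(y)+H_j(\sigma).$$

Since $NP_0\,\sigma_{\rm f}(x)^{(i)}=\Psi(x_i)$, the masks cancel at every $x\in\mathbb R^n$:

$$f(x)=\frac1N\Big(\frac12\|x\|^2-\sum_{i=1}^K\langle\theta_i,\tau(x_i)\rangle\Big).\tag{9}$$

Let $\mathcal E_1$ be the event $\|Z\|^2\le20\dim Z$. By Markov's inequality, it has probability at least $19/20$. On $\mathcal E_1$, we have $\|\theta\|\le P\varepsilon\le1/2$ and $\|\xi\|\le P\sqrt\varepsilon$. Hence each $F_j$ and $H_j$ has Lipschitz constant at most $P\sqrt\varepsilon\le1$. Conditions (A1b) and (A1c) follow with $\Lambda=1$.

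By (9), $Nf$ is a sum of scalar functions whose derivatives have difference quotients in $[1/2,3/2]$. Its minimizer is $x^*=(\theta_1,\dots,\theta_K,0,\dots,0)$. Thus, on $\mathcal E_1$, the problem belongs to the class of Theorem 4.

### C. The algorithm misses the singularities and collisions

Suppose, for a contradiction, that $Q\le Km/2$. On any instance, stop the algorithm, with an arbitrary output, before it exceeds $T/2$ evaluations or violates its resolution. This changes nothing on $\mathcal E_1$.

Let $X_i$ be the set of first arguments queried by agent $i$. Let $\mathcal E_2$ be the event that $X_1,\dots,X_K\subseteq\mathcal D$ and that $h$ is injective on the set of keys active for these points. We claim that

$$\Pr(\mathcal E_2)\ge9/10.\tag{10}$$

Fix $Z$ and the algorithm's random choices. Consider the run up to the first query outside $\mathcal D$ by an agent $i\le K$. Each answer before that query is determined by at most $p+1$ values of $R$ and at most $4(p+1)$ values of $h$. In particular, $H_j$ depends on neither $R$ nor $h$.

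With $h$ also fixed, part 3 of Lemma 3 bounds the probability of leaving $\mathcal D$ by $1/20$. With $R$ fixed instead, each newly inspected key has a fresh uniform label. Two distinct inspected keys then share a label with probability at most $(4(p+1)T)^2/(2B)=1/20$. This proves (10).

### D. A mask can absorb any change of parameters

**Lemma 9 (*Interpolation by masks*).** On $\mathcal E_2$, for each $i\le K$, there is a linear map $\zeta_i:\mathbb R^m\to(\mathbb R^B)^{p+1}$, determined by $R$, $h$ and $X_i$, such that

$$G_{\zeta_i(v)}(\Psi(y))=\langle v,\tau(y)\rangle\quad(y\in X_i),\qquad\|\zeta_i(v)\|\le A\|v\|.$$

*Proof.* By (6), two points of $X_i$ with a common active key at level $p$ are within $2\sqrt m\,r_p=2\sqrt{m\varepsilon}\,\varepsilon^b<\varepsilon^b$ of each other. By (R3), they are equal.

For each key $(z,z')$ active at level $\ell$ for some $y\in X_i$, set

$$\zeta_i(v)_{\ell,h(z,z')}=\begin{cases}\langle v,\tau(r_\ell z)-\tau(r_{\ell-1}z')\rangle/r_\ell,&\ell<p,\\ \langle v,\tau(y)-\tau(r_{p-1}z')\rangle/r_p,&\ell=p.\end{cases}$$

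Set all other entries to zero. This is well defined because $h$ is injective on active keys, and a key active at level $p$ determines $y$.

Write $\tau_\ell(y)=\sum_z\lambda_z^\ell(y)\tau(r_\ell z)$, so that $\tau_{-1}=0$. By (8), for $y\in X_i$,

$$G_{\zeta_i(v)}(\Psi(y))=\sum_{\ell=0}^{p-1}\langle v,\tau_\ell(y)-\tau_{\ell-1}(y)\rangle+\langle v,\tau(y)-\tau_{p-1}(y)\rangle=\langle v,\tau(y)\rangle.$$

Each difference of values of $\tau$ in the definition of $\zeta_i$ has sup norm at most $2r_{\ell-1}$. For $\ell\ge1$ this follows from (6), and for $\ell=0$ from $|\tau|\le3/2$ and $z'=0$. Each entry of $\zeta_i(v)$ is therefore at most $2\sqrt{m/\varepsilon}\,\|v\|$ in absolute value. There are at most $4(p+1)T$ nonzero entries, which gives the norm bound. ∎

### E. Proof of Theorem 4

First let $K\ge1$, and continue to suppose that $Q\le Km/2$. Fix $R$, $h$ and the algorithm's random choices. When agent $j$ queries $(y,\sigma)$, record both $F_j(y)$ and $H_j(\sigma)$.

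These records determine the run. They are adaptively chosen linear functionals of $Z$. By (F3), given the records, $Z$ is Gaussian with covariance $\Pi_{\mathcal W}$, the orthogonal projector onto their common kernel $\mathcal W$.

Consider records for which $\mathcal E_2$ holds. Some agent $j$ has made at most $Km/2$ evaluations. For $v=(v_1,\dots,v_K)\in\mathbb R^{Km}$, define a direction $W(v)$ in the space of $Z$ as follows:

- its $\theta$-component is $v$;
- its $\xi^{ji}$-component is $-\zeta_i(v_i)/A$, for each $i\le K$;
- all its other components vanish.

By Lemma 9, $\|W(v)\|^2\le2\|v\|^2$, and moving $Z$ along $W(v)$ changes no recorded value of any $F_i$. It also leaves $H_{j'}$ unchanged for every $j'\ne j$. Preserving the recorded values of $H_j$ imposes at most $Km/2$ linear conditions on $v$. Hence there is a subspace $\mathcal V\subseteq\mathbb R^{Km}$ of dimension $k\ge Km/2$ with $W(\mathcal V)\subseteq\mathcal W$.

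For nonzero $v\in\mathcal V$, the conditional variance of $\langle v,Z_\theta\rangle$ is

$$\|\Pi_{\mathcal W}(v,0)\|^2\ge\frac{\langle(v,0),W(v)\rangle^2}{\|W(v)\|^2}\ge\frac{\|v\|^2}2.$$

Apply (F4) to the projection of $Z_\theta$ onto $\mathcal V$, with radius $\varepsilon/\omega=\sqrt{Km}/40$. The conditional probability that $(\hat x_1,\dots,\hat x_K)$ is within $\varepsilon$ of $\theta$ is at most $(e/400)^{k/2}<1/10$.

By (10), the unconditional probability of this event is at most $1/5$. On the other hand, the guarantee on $\mathcal E_1$ makes it at least $\frac12\cdot\frac{19}{20}$. This contradiction proves $Q>Km/2$.

To prove $Q>m/2$ for all parameters, take $\phi_i=0$ and $\tilde f_i(y,\sigma)=\frac12\|y\|^2-\langle\theta_i,\tau(y)\rangle$ for every $i\in[N]$. Let $\theta=40\varepsilon Z/\sqrt n$, with $Z$ standard Gaussian in $\mathbb R^n$. This problem is admissible with probability at least $19/20$. After at most $n/2$ evaluations, the conditional covariance of $Z$ is a projector of rank at least $n/2$. By (F4), the output is within $\varepsilon$ of $\theta$ with probability below $1/10$, again a contradiction.

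Finally, the second inequality in (5) follows from $16(b+1)\le32b$ and $\max\{1,\lfloor t\rfloor\}\ge t/2$. ∎

### F. Proof of Theorem 6

Fix $x\in\delta\mathbb Z^n$ and $a\in[m]$.

*Number of evaluations.* By (A1b), $\|\Delta_i\|\le\Lambda\delta$. Each coordinate of $\sum_iu_i\hat\Delta_i$ therefore takes at most

$$N\Big(\frac{\Lambda\delta}\eta+\frac12\Big)+1\le N+1+\frac{2\Lambda^2\sqrt d}{L\delta}$$

values. The pigeonhole principle and Lemma 5 give $|\mathcal I|\le k_{\max}$.

Steps 1, 3 and 4 cost each agent $1$, $2$ and $|\mathcal I|$ evaluations, respectively. The initialization costs two. One gradient estimate thus costs at most $m(k_{\max}+5)$ evaluations per agent. All first arguments lie in $\delta\mathbb Z^m$, so the resolution is $\delta$.

*Accuracy.* For $u\in\{0,1\}^N$, put $x^u=x+\delta\sum_iu_ie_{i,a}$. Define $g\in\mathbb R^N$ by $g_i=\langle\nabla f(x),e_{i,a}\rangle$. If $u\in\mathcal C$, then

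$$\|\sigma_{\rm f}(x^u)-\bar\sigma\|=\frac1N\Big\|\sum_i(u_i-u_i^0)(\Delta_i-\hat\Delta_i)\Big\|\le\frac{\eta\sqrt d}2.$$

Write $\bar f=\frac1N\sum_i\tilde f_i(x_i,\bar\sigma)$. Conditions (A1c) and (A1a) give, respectively,

$$|f(x^u)-\bar f-\delta\langle D,u\rangle|\le\frac{LN\delta^2}4,\qquad0\le f(x^u)-f(x)-\delta\langle g,u\rangle\le\frac{LN\delta^2}2.$$

Consequently, $|\langle g-D,u-u'\rangle|\le LN\delta$ for all $u,u'\in\mathcal C$. Also, $|\hat D_j-g_j|\le L\delta/2$ for $j\in\mathcal I$. Lemma 5, applied to $\psi=g-D$, yields

$$\|(\hat g_{i,a})_{i=1}^N-g\|\le3LN^3\delta+\tfrac12LN^{3/2}\delta\le4LN^3\delta.$$

Combining the $m$ coordinates and the rounding of $y^k$, we obtain

$$\|g^k-\nabla f(y^k)\|\le4\sqrt m\,LN^3\delta+\tfrac12L\sqrt n\,\delta\le5\sqrt m\,LN^3\delta.$$

With the stated $\delta$, the second term of (3) is at most $\varepsilon/2$. ∎

### G. Proof of Proposition 8

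By (3) and a union bound, it suffices to estimate $\nabla f(y)$ to any prescribed accuracy and confidence with $2m+d+2$ evaluations per agent.

Take a small cube $J_0$ centered at $y$. The entries of $\sigma_{\rm f}$ and the functions $\Phi_j(x)=\tilde f_j(x_j,\sigma_{\rm f}(x))$ have known Lipschitz bounds on $J_0$. By (F1), Lemma 2 applies to them after normalization.

Choose one of the first $M$ dyadic generations of $J_0$ uniformly, and then a uniform cube $J$ of that generation. For each normalized function, the expectation of $\beta(J)^2$ is at most $c_n/M$. By rescaling and the Arzelà–Ascoli theorem, a sufficiently small $\beta(J)$ forces a small uniform deviation from an affine function, relative to $\operatorname{diam}J$. The threshold is the same for all 1-Lipschitz functions.

Let $x$ be the center of $J$ and $2\delta$ its side. For any $t>0$, we can thus choose $M$ so that, with probability at least $1-t$, all these functions are within $t\delta$ of affine functions on $J$. Assume this event.

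With $m+1$ evaluations each, the agents obtain $\Delta_\alpha=\sigma_{\rm f}(x+\delta e_\alpha)-\sigma_{\rm f}(x)$ for all $\alpha\in[n]$. With $m+1$ more, agent $j$ obtains $\Phi_j(x)$ and the increments of $\Phi_j$ along its own coordinates.

By (F2), agent $j$ can select at most $d$ coordinates $\alpha_k$ outside its block such that every coordinate $\alpha$ outside its block satisfies $\Delta_\alpha=\sum_kc_k\Delta_{\alpha_k}$ with $|c_k|\le1$. It evaluates $\Phi_j(x+\delta e_{\alpha_k})$ for each $k$.

The points $x+\delta e_\alpha$ and $x+\delta\sum_kc_ke_{\alpha_k}$ lie in $J$ and have the same block $j$. Their aggregates differ by $O(t\delta)$. Condition (A1c) and the affine approximation of $\Phi_j$ give

$$\Phi_j(x+\delta e_\alpha)-\Phi_j(x)=\sum_kc_k\big[\Phi_j(x+\delta e_{\alpha_k})-\Phi_j(x)\big]+O(t\delta),$$

with constants depending only on $d$ and $\Lambda$.

Averaging over $j$ gives every forward difference quotient of $f$ at $x$ up to $O(t)$. The vector of these quotients is within $L\operatorname{diam}J_0$ of $\nabla f(y)$. Taking $J_0$ and $t$ small enough completes the proof. ∎

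## VI. Conclusions

When only the global objective is smooth, the local and aggregate dimensions multiply. At condition number 3, under the accuracy condition (4), and at resolution $\varepsilon^b$ with fixed $b\ge2$, the evaluation cost per agent is $m\min\{N,d\}$ up to a factor $O(\log^2(1/\varepsilon))$. In this regime, the factor $n$ in the analysis of `ARGFree` is unavoidable when $d\ge16(b+1)N$. It can be replaced by $md$, up to logarithms, when $d$ is smaller.

Our lower bound does not capture the dependence on $\kappa$ or on $\log(1/\varepsilon)$, and its local losses are nonconvex. It remains open whether the product persists for convex local losses or at inverse-polynomial accuracy. It is also open whether the upper bound can be attained in polynomial time.

## Appendix A. Proof of Lemma 3

*Step 1: a planar map.* Let $S=[0,1]^2$, with center $o$. Let $\gamma:\mathbb R\to\partial S$ be a 1-periodic parametrization of the boundary with speed 4 and $\gamma(0)=(0,0)$. Write each $y\in S\setminus\{o\}$ as

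$$y=o+(1-t)(\gamma(s)-o),\qquad t\in[0,1),\quad s\in\mathbb R/\mathbb Z,$$

and assign $t=1$ to $o$.

Put $M=mq$ and $r=1/(40M)$. With $\{s\}$ denoting the fractional part, define

$$\chi(s)=\lfloor s\rfloor+\min\{1,\{s\}/r\}.$$

This function is $1/r$-Lipschitz and satisfies $\chi(s+1)=\chi(s)+1$. It is an integer unless $\{s\}\in(0,r)$.

Let $W_0=0$, and let $W_1,\dots,W_M$ be independent and uniform on $\{r,2r,\dots,1\}$. Let $W(t)$ interpolate linearly the values $W_k$ at $t_k=\frac14+\frac k{4M}$, with $W(t)=W_M$ for $t\ge\frac12$. Define $\rho:S\to S$ by

$$\rho(y)=\begin{cases}\gamma\big((1-4t)s+4t\chi(s)\big),&0\le t\le\frac14,\\ \gamma\big(\chi(s-W(t))\big),&\frac14\le t\le\frac12,\\ (3-4t)\,\gamma\big(\chi(s-W_M)\big),&\frac12\le t\le\frac34,\\ (0,0),&\frac34\le t\le1.\end{cases}$$

The formulas are periodic in $s$ and agree at the interfaces. The map is the identity on $\partial S$. Each piece is $O(M/r)$-Lipschitz in $(t,s)$, and $(t,s)$ is an $O(1)$-Lipschitz function of $y$ for $t\le3/4$. Thus $\rho$ is $\Lambda_0$-Lipschitz in $\|\cdot\|_1$, for some $\Lambda_0=cM^2\ge5$.

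*Step 2: interior values are hard to find.* Consider a procedure making at most $M$ adaptive queries to $\rho$. Run it against a simulated oracle that answers query $k$ with $\rho(y)$ if $t\le t_k$, and with $(0,0)$ otherwise. Every simulated answer lies on $\partial S$. Moreover, query $k$ of this run is independent of $W_k,\dots,W_M$.

The simulated answer to query $k$ can be wrong only if $t>t_k$ and $\{s-W(t)\}\in(0,r)$. For $t>t_k$, the number $W(t)$ is a convex combination of at most two of $W_k,\dots,W_M$. One of them has weight at least $1/2$.

Given all the other variables, $W(t)$ is therefore uniform on an arithmetic progression with $1/r$ terms, spacing at least $r/2$, and length at most $1-r$. At most two of these terms satisfy $\{s-W(t)\}\in(0,r)$. Each simulated answer is thus wrong with probability at most $2r$.

Except with probability $2rM=1/20$, the true and simulated runs coincide, and all the true answers lie on $\partial S$.

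*Step 3: merging two grids.* The product $\mathcal S_{m'}\times\mathcal S_{m''}$ is a union of unit squares $z+[0,1]e_a+[0,1]e_{a'}$ with integer $z$. Define $\hat\rho$ on this product by applying $\rho$ to the two free coordinates of each square. The definitions agree on overlaps, since $\rho$ fixes the boundary.

We claim that $\hat\rho$ is $\Lambda_0$-Lipschitz in $\|\cdot\|_1$. It moves each point by at most 2, so distances of at least 1 grow by a factor of at most 5.

For smaller distances, note that disjoint grid edges are at $\ell_1$-distance at least 1. Two points of a grid at distance below 1 therefore lie on equal or adjacent edges. They are joined within the grid by a path whose length equals their $\ell_1$-distance. Moving one factor at a time gives such a path in the product, with each segment in a single square. Summing along the segments proves the claim.

*Step 4: recursion.* Let $R_1$ be the identity on $\mathcal S_1=\mathbb R$. For $k\ge2$, split $y\in\mathbb R^k$ into blocks $y',y''$ of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Set

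$$R_k(y)=\hat\rho\big(R_{\lceil k/2\rceil}(y'),R_{\lfloor k/2\rfloor}(y'')\big)$$

whenever both inner values are defined and the result lies in $\mathcal S_k$. Use the same $\rho$ throughout, and let $R=R_m$.

The map $\hat\rho$ fixes integer coordinates and keeps every other coordinate in its closed unit interval. This proves part 1 and shows that $\mathbb Z^m\subseteq\operatorname{dom}R$. The recursion has depth $\lceil\log_2m\rceil$, so Step 3 gives part 2.

One evaluation of $R$ uses at most $m-1$ evaluations of $\rho$, and it is defined if all of them lie on $\partial S$. Since $M=mq$, Step 2 gives part 3. ∎

## Appendix B. Proof of Lemma 5

Let $U$ be uniform on $\mathcal C$, with covariance $\Sigma$. Let $\mathcal V$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at most $1/(8N^2)$.

Apply (F2) to the rows of a basis matrix of $\mathcal V$. This gives a set $\mathcal I$ with $|\mathcal I|=\dim\mathcal V$ and a basis $(v^j)_{j\in\mathcal I}$ of $\mathcal V$ with entries in $[-1,1]$. These vectors satisfy $v^j_j=1$ and $v^j_i=0$ for $i\in\mathcal I\setminus\{j\}$.

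Each $\langle v^j,U\rangle$ has variance at most $1/(8N)$. By Chebyshev's inequality and a union bound, at least half of the points $u\in\mathcal C$ satisfy

$$|\langle v^j,u-\mathbb EU\rangle|<\tfrac12\qquad\text{for all }j\in\mathcal I.$$

If two such points $u,u'$ agree outside $\mathcal I$, then $|u_j-u'_j|=|\langle v^j,u-u'\rangle|<1$ for every $j\in\mathcal I$, so $u=u'$. Therefore $|\mathcal C|/2\le2^{N-|\mathcal I|}$, which is the stated bound on $|\mathcal I|$.

Now let $\psi$ satisfy the hypothesis. The variable $\langle\psi,U\rangle$ ranges over an interval of length at most $t$, so $\psi^\top\Sigma\psi\le t^2/4$. The component $\psi_\perp$ of $\psi$ orthogonal to $\mathcal V$ thus satisfies $\|\psi_\perp\|\le\sqrt2\,Nt$.

The linear map $\Pi\psi=\sum_{j\in\mathcal I}\psi_jv^j$ fixes $\mathcal V$, and its norm is at most $N$. Hence

$$\|\psi-\Pi\psi\|=\|\psi_\perp-\Pi\psi_\perp\|\le(N+1)\sqrt2\,Nt\le3N^2t.\qquad∎$$
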